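# A Tight Memory Bound for Jointly Learning Multiple Related Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of $K$ sparse Gaussian graphical models (sGGMs) on $p$ variables can reveal a shared graph that no single task reveals. Standard joint estimators keep one $p\times p$ matrix per task. We ask whether any estimator can obtain the benefit of $K$ tasks without storage proportional to $K$. Suppose each task has $n$ samples, the tasks are interleaved, and the estimator makes $\ell$ passes with $M$ bits. We prove three results, each up to logarithmic factors. (1) Recovering the graph at the optimal sample size requires $\ell M\gtrsim Kp\min(n,p)$, even if the graph has one edge. (2) With a smaller budget and $K\le n$, an estimator can exploit only $1+\ell M/(p\min(n,p))$ tasks. A polynomial-time estimator attains this on all well-conditioned bounded-degree models once $M\gtrsim p^2$. (3) If the tasks arrive one after another, $p^2$ bits suffice, and we determine the transition between the two orders. The lower bound rests on a second-order entropy inequality for Gaussian couplings, applied at every time scale of the stream.

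## 1 Introduction

Many studies measure the same variables under many conditions, such as cell types, hospitals or sensor sites. The dependency graph is often common to the conditions, while the sizes and signs of the dependencies vary. Each condition may supply too few samples to reveal a weak edge. Joint estimation adds up the evidence from all of them.

We model the $k$-th condition, or task, by $N(0,(\Omega^{(k)})^{-1})$, where the $K$ precision matrices share one sparse graph. Likelihood-based joint estimators [2, 3] hold $K$ covariance matrices, which is $O(Kp^2)$ numbers. Wang, Gao and Qi [1] singled out this cost as an obstacle. Their estimator, FASJEM, splits into $p^2$ subproblems that each use $O(K)$ numbers. Its input, however, consists of $K$ inverted thresholded covariance matrices, which must first be formed and stored somewhere.

This raises a question: *starting from the samples, how much storage does the benefit of joint estimation cost?* The size of the answer gives no guidance, because there is only one graph to report. No individual precision matrix has to be learned, so one might hope to merge all tasks into one summary as the data arrive.

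We show that this is impossible when the tasks are interleaved. Each task that helps costs as much as the smaller of its covariance matrix and its raw data. The contributions are as follows.

- **Lower bound:** At the optimal sample size, passes times memory must be $\widetilde\Omega(Kp\min(n,p))$. This holds for arbitrary adaptive estimators and includes the case $n<p$. (Section 5)
- **Matching estimator:** A greedy joint estimator attains the tradeoff between samples, memory and passes. It inverts only matrices of bounded size. (Section 3)
- **Role of the order:** The factor $K$ disappears when each task arrives in one piece. One formula covers the intermediate orders. (Sections 2 and 5)
- **Proof technique:** We bound how well a multi-pass algorithm can notice a small change in the covariance of a Gaussian stream across time. (Section S:2)

*Att:* Items numbered with "S:" are in the appendix, which contains the proofs. Section 6 lists the ranges in which our bounds do not match.

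*Notations:* We assume $p\ge4$ and write $\Lambda=\log(pKn)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Relative entropy and mutual information, in nats, are $\mathrm{KL}$ and $\mathrm{MI}$. The standard Gaussian law in any dimension is $\gamma$. Positive constants $c,C$ may change from line to line and depend only on $d$ and $\kappa$ below. A tilde hides powers of $\log(pKn/\rho)$.

## 2 Background

**Multi-task sGGM:** Fix $d\ge1$ and $\kappa\ge2$, and let $0<\rho\le1$. An *instance* is a tuple $(\Omega^{(1)},\dots,\Omega^{(K)})$ with the following properties.

**(C1)** Every $\Omega^{(k)}$ has as its off-diagonal support the edge set of the same graph $G$, of maximum degree at most $d$.

**(C2)** All eigenvalues lie in $[1/\kappa,\kappa]$.

**(C3)** $|\Omega^{(k)}_{ij}|\ge\rho$ for every edge $\{i,j\}$ and every task $k$.

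Task $k$ supplies $n$ samples from $N(0,(\Omega^{(k)})^{-1})$. All samples are independent.

**The benefit of joint estimation:** Ignoring logarithms, one task reveals $G$ when $n\gtrsim\rho^{-2}$. With $K$ tasks and unknown signs, one adds squared correlations, and the requirement becomes

$$n\gtrsim\frac{1}{\rho^2\sqrt K}. \tag{2.1}$$

This is the familiar rate of a chi-square test; see [4] for graphical models.

**The data stream:** Let $b$ divide $n$. The data arrive in $n/b$ *rounds*. In each round, tasks $1,\dots,K$ in turn deliver a *burst* of $b$ samples. Thus $b=1$ is the fully interleaved order, and $b=n$ is the task-by-task order.

**Memory-bounded estimators:** An *$(\ell,M)$-estimator* reads the stream $\ell$ times and keeps a state of $M$ bits. Each update is an arbitrary measurable function of the state and the current sample. It may also depend on the pass, the position and a free random seed. The output is a function of the final state and the seed. Hence $M$ counts all writable storage. The estimator *recovers the graph* if it outputs $G$ with probability at least $2/3$ on every instance.

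**The effective number of tasks:** Our results say that $K$ in Eq. (2.1) must be replaced by

$$K_{\rm eff}=\min\left\{K,\ \frac{Kb}{n}+\frac{\ell M}{p\min(n,p)}\right\}. \tag{2.2}$$

The first summand measures the evidence inside single bursts. The second is the number of tasks that can be followed from one burst to the next.

## 3 Method: A joint estimator under a memory budget

### 3.1 Cells and scores

Let $W=X^TX$ be the Gram matrix of $m$ samples from one task. For $i,j\notin S$, the partial covariance $c_{ij|S}=\mathrm{Cov}(x_i,x_j\mid x_S)$ has the unbiased estimate

$$\widehat c_{ij|S}=\frac{W_{ij}-W_{iS}W_{SS}^{-1}W_{Sj}}{m-|S|}. \tag{3.1}$$

Let $J$ be an odd integer that is a sufficiently large constant multiple of $\Lambda$, up to rounding. A *cell* consists of $2Jm$ successive samples of one task, split into $2J$ groups of size $m$. Group $a$ gives an estimate $\widehat c^{\,a}_{ij|S}$. From $N$ cells, which may come from any tasks, we form the score

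$$Z_{ij|S}=\operatorname*{median}_{1\le a\le J}\ \frac1N\sum_{\text{cells}}\widehat c^{\,2a-1}_{ij|S}\ \widehat c^{\,2a}_{ij|S}. \tag{3.2}$$

Each product has mean $c_{ij|S}^2$, so opposite signs in different tasks do not cancel.

### 3.2 Selecting neighborhoods

Put $s=\lceil6d\kappa^4\rceil$ and $\varepsilon=\rho^2/(8d\kappa^4)$.

**Algorithm 1** Joint greedy selection

**input** $(d+1)N$ disjoint cells, in the order in which they are completed.

1. Set $S_i=\emptyset$ for every node $i$.
2. Repeat $d$ times, using the next $N$ cells each time. For every $i$, add to $S_i$ the $s$ nodes $j\notin S_i\cup\{i\}$ with the largest scores $Z_{ij|S_i}$. If fewer than $s$ remain, add all of them.
3. Using the last $N$ cells, declare $j\in S_i$ a neighbor of $i$ if $Z_{ij|S_i\setminus\{j\}}>2\varepsilon$.

**output** The declared neighborhoods.

### 3.3 Two schedules

Numbers are stored with $O(\Lambda)$ bits. An unfinished cell is held either as raw samples or as $2J$ Gram matrices, so it occupies $O(\Lambda^2p\min(n,p))$ bits. When it is completed, its products are added to the running sums in Eq. (3.2), and the cell is erased. The sets $S_i$ are needed only at that moment. The running sums occupy $O(\Lambda^2p^2)$ bits.

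**Schedule I (follow tasks):** In each pass, follow as many new tasks as fit in memory. Cut each followed task into $d+1$ cells.

**Schedule II (use bursts):** Cut every burst into $d+1$ cells. Only one cell is unfinished at any time.

Both schedules use $\widetilde O(Knp^2)$ arithmetic operations beyond reading the data.

## 4 Connecting to Relevant Studies

**Multi-task sGGM:** Penalized likelihood methods [2, 3] and FASJEM [1] start from one matrix per task. The sample complexity of learning a shared graph without memory limits is studied in [3, 5]. The method of [6] pools all samples into one covariance matrix. It assumes that the tasks are small perturbations of a common precision matrix, so an edge cannot cancel across tasks. Algorithm 1 combines familiar ideas: greedy selection followed by pruning [7], and sums of squared correlations [4, 8]. Its role is to show that the lower bound is tight.

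**Memory lower bounds:** The closest result is by Dagan and Shamir [9]. For one Gaussian task and $\rho=\widetilde O(p^{-3})$, they prove that finding a correlated pair requires $n\ell M=\widetilde\Omega(p^2/\rho^2)$. Garg, Hastings, Pabbaraju and Sharan [10] treat constant signal strength for sparse PCA, with bounds nearly linear in $p$. These single-task results concern memory up to $p^2$. Ours concern the range that begins once a single task fits in memory.

Table 1: Passes times memory at the optimal sample size.

| Reference | Setting | $\ell M$ |
|---|---|---|
| [9] | one task, $\rho=\widetilde O(p^{-3})$ | $\widetilde\Theta(p^2)$ |
| Corollary 5.5 | $K$ interleaved tasks | $\widetilde\Theta(Kp\min(n,p))$ |
| Corollary 5.5 | $K$ consecutive tasks | $\widetilde O(p^2)$ |

Memory bounds that grow with the number of subpopulations or tasks are known for classification [11] and continual learning [12]. There the learner must predict well on the individual tasks. Here it only has to name one edge that they all share.

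**Proof techniques:** Hadar, Liu, Polyanskiy and Shayevitz [13] showed that two interacting parties gain only $O(\alpha^2)$ divergence per bit about a correlation $\alpha$ between their inputs. A two-party argument does not suffice here, because a part of the stream can already contain enough evidence to find the edge. We need a coupling form of this principle that can be iterated without changing the reference distribution. We obtain it by driving Föllmer processes [14] with correlated noise, a device used for functional inequalities in [15, 16]. Accounting for information at every time scale also appears in [17]. The quadrature step is standard moment matching, as in [18].

## 5 Theoretical Analysis

### 5.1 Recovery under a memory budget

**Theorem 5.1.** *If $m\ge2ds+2$ and $m\sqrt N\ge384\,d\kappa^6/\rho^2$, then Algorithm 1, run with $O(\Lambda)$-bit numbers, outputs $G$ with probability at least $0.9$.*

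**Theorem 5.2.** *An $(\ell,M)$-estimator recovers the graph in each of the following cases.*

*(a) We have $n\ge C\Lambda$ and*
$$n^2\rho^4\min\left\{K,\frac{\ell M}{p\min(n,p)}\right\}\ge C\Lambda^4.$$
*In addition, either $M\ge C\Lambda^2p^2$, or $\ell=1$ and $M\ge C\Lambda^2p\min(n,p)$.*

*(b) We have $b\ge C\Lambda$, $M\ge C\Lambda^2p^2$ and $Knb\rho^4\ge C\Lambda^2$.*

### 5.2 The lower bound

The following is the main result.

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. If*

$$n^2\rho^4(1+K_{\rm eff})\le c\Lambda^{-7}, \tag{5.1}$$

*then every $(\ell,M)$-estimator fails with probability at least $1/2$ on some instance whose graph has a single edge. This holds even if memory is restricted only between rounds.*

In the hard instance, $x_i=\theta_kx_j+\text{noise}$ in task $k$, with random coefficients $\theta_k$. For Gaussian coefficients, and given column $j$, column $i$ is a Gaussian vector whose entries are slightly correlated *across time*. We split this correlation by time scale. At each scale, noticing it requires information to cross the boundaries of a time interval, and at most $2\ell M$ bits do so.

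### 5.3 Consequences

**Corollary 5.4 (the threshold).** *Let $n\ge C\Lambda$, and assume one of the following:*

*(i) $M\ge C\Lambda^2p^2$, and either $b\ge C\Lambda$ or $Kb\le n$;*

*(ii) $\ell=1$, $M\ge C\Lambda^2p\min(n,p)$ and $Kb\le n$.*

*Then the graph can be recovered if $n^2\rho^4K_{\rm eff}\ge C\Lambda^4$, and it cannot be recovered if $n^2\rho^4K_{\rm eff}\le c\Lambda^{-7}$.*

**Corollary 5.5 (the cost of the full benefit).** *Write $n=A/(\rho^2\sqrt K)$ with $A\ge1$. If $b=1$ and $\min(K,n)\ge CA^2\Lambda^7$, then recovery requires*

$$\ell M\ge\frac{c\,Kp\min(n,p)}{A^2\Lambda^7}. \tag{5.2}$$

*Conversely, let $A\ge C\Lambda^2$ and $n\ge C\Lambda$. Then one pass with $C\Lambda^2Kp\min(n,p)$ bits suffices for every $b$, and one pass with $C\Lambda^2p^2$ bits suffices for $b=n$.*

In particular, an estimator whose total storage is $O(K)$ numbers needs $\widetilde\Omega(p\min(n,p))$ passes to reach the optimal sample size. This is consistent with the $O(K)$ bound in [1], which counts the workspace of one subproblem.

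**Corollary 5.6 (the tradeoff curve).** *Let $b=1$ and $K\le\rho^{-2}$. Suppose that $M$ exceeds $p^2$ by a sufficiently large power of $\log(pK/\rho)$. For $\ell=1$, it is enough that $M$ exceeds $p\min(p,\rho^{-2})$ by such a factor. Then the least number of samples per task that permits recovery is $\widetilde\Theta(n_0)$, where*

$$n_0=\max\left\{\frac1{\rho^2\sqrt K},\ \min\left\{\frac{p}{\rho^2\sqrt{\ell M}},\ \frac{p}{\rho^4\ell M}\right\}\right\}. \tag{5.3}$$

**Corollary 5.7 (random order).** *Suppose instead that the stream has $Kn$ samples with independent, uniform, observed task labels. Then recovery requires $n^2\rho^4(1+K_{\rm eff})\ge c\Lambda^{-9}$, with $K_{\rm eff}$ evaluated at $b=1$.*

## 6 Discussion

Our results are theoretical, and we have not optimized the logarithmic factors. Theorem 5.3 holds for all parameter values. We have not shown it to be tight in three ranges:

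- Memory is too small to hold one task, that is, $M\ll p\min(n,p)$.
- $M\ll p^2$, and either there are many passes or the burst term dominates Eq. (2.2). The running sums in Eq. (3.2) then do not fit.
- Bursts are shorter than $C\Lambda$, and the burst term dominates Eq. (2.2).

The rates in [1] are stated in terms of the total sample size $Kn$. For heterogeneous tasks, entrywise accuracy of order $\sqrt{\Lambda/(Kn)}$ is unattainable once $K\ge C\Lambda^9$, even with unlimited memory. Thresholding such an estimate would contradict Theorem 5.3. This is why Eq. (2.1) is our benchmark.

# Appendix

## S:1 Appendix: Gaussian background

We use four known facts. Let $H_t$ denote convolution with $N(0,tI)$. Brownian motions run over the time interval $[0,1]$.

**(F1) Entropy of a drift** [15]. Let $B$ be a Brownian motion with covariance $\Gamma\succ0$, and let $u$ be an adapted process. The law $\pi$ of $B_1+\int_0^1u_t\,dt$ satisfies
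$$\mathrm{KL}(\pi\|N(0,\Gamma))\le\tfrac12\,\mathbb E\int_0^1u_t^T\Gamma^{-1}u_t\,dt .$$

**(F2) Föllmer's drift** [14, 15]. Call a probability measure $\nu=f\gamma$ *smooth* if $f=H_ag$ for some $a>0$ and some bounded $g\ge0$. For a standard Brownian motion $B$, consider
$$dY_t=dB_t+u_t\,dt,\qquad u_t=\nabla\log H_{1-t}f(Y_t),\qquad Y_0=0 .$$
For smooth $\nu$ the drift is locally Lipschitz with linear growth. The solution is therefore strong, and $u$ is a function of $B$ alone. Moreover,
$$Y_1\sim\nu,\qquad \mathbb Eu_t=\operatorname{mean}(\nu),\qquad \tfrac12\,\mathbb E\int_0^1\|u_t\|^2dt=\mathrm{KL}(\nu\|\gamma).$$
We write $F(\nu)=\frac12\mathbb E\int_0^1u_tu_t^T\,dt$. This matrix is positive semidefinite, depends only on $\nu$, and has trace $\mathrm{KL}(\nu\|\gamma)$.

**(F3) Gaussian maximal correlation** [19]. Let $(B,B')$ be a Brownian motion with covariance $\begin{pmatrix}I&A\\A^T&I\end{pmatrix}$. For square-integrable functionals $f,g$,
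$$|\mathrm{Cov}(f(B),g(B'))|\le\|A\|\sqrt{\mathrm{Var}f(B)\ \mathrm{Var}\,g(B')}.$$

**(F4) Matrix Chernoff bound** [20]. Let $Y_j$ be independent positive semidefinite $a\times a$ matrices of norm at most 1, and let $\mu=\|\sum_j\mathbb EY_j\|$. Then $\mathbb P(\|\sum_jY_j\|\ge t)\le a(e\mu/t)^t$ for $t\ge e\mu$.

## S:2 Appendix: Useful lemmas

### S:2.1 Correlating two distributions

**Lemma S:2.1.** *Let $\alpha=\|A\|\le1/2$, and let $\gamma_A$ be the centered Gaussian law with covariance $\begin{pmatrix}I&A\\A^T&I\end{pmatrix}$. Let $\Pi,\Pi'$ be orthogonal projections with $A=\Pi A\Pi'$. Any smooth $\nu,\nu'$, with means $\mu,\mu'$, have a coupling $\pi$ such that*

$$\mathrm{KL}(\pi\|\gamma_A)\le\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}(\nu'\|\gamma)-\mu^TA\mu'+3\alpha^2\big[\operatorname{tr}\Pi F(\nu)+\operatorname{tr}\Pi'F(\nu')\big].$$

*Proof.* Take $(B,B')$ as in (F3). Drive the Föllmer process of $\nu$ by $B$ and that of $\nu'$ by $B'$, and call the drifts $u$ and $u'$. Each Brownian motion is standard on its own, so the joint law $\pi$ of the endpoints is a coupling of $\nu$ and $\nu'$.

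Write the covariance as $I+D$. Since $\|D\|=\alpha\le1/2$,
$$(I+D)^{-1}\preceq I-D+2D^2,\qquad D^2\preceq\alpha^2\operatorname{diag}(\Pi,\Pi').$$
By (F1),
$$\mathrm{KL}(\pi\|\gamma_A)\le\mathbb E\int_0^1\Big[\tfrac12\|u_t\|^2+\tfrac12\|u'_t\|^2-u_t^TAu'_t+\alpha^2\big(\|\Pi u_t\|^2+\|\Pi'u'_t\|^2\big)\Big]dt .$$

Apply (F3) to corresponding coordinates of $\Pi u_t$ and $Au_t'$, and sum using Cauchy–Schwarz. This gives
$$\big|\mathbb E\,u_t^TAu'_t-\mu^TA\mu'\big|\le\alpha\sqrt{\mathbb E\|\Pi u_t\|^2\ \mathbb E\|Au'_t\|^2}\le\frac{\alpha^2}2\,\mathbb E\big(\|\Pi u_t\|^2+\|\Pi'u'_t\|^2\big).$$
Substituting this bound and using (F2) proves the lemma. $\square$

The only first-order term is $\mu^TA\mu'$. It will average to zero in the next lemma.

### S:2.2 Correlations across time in a stream

Consider a stream of $2^h$ rounds, and put $L=h+1$. For each $i$ in a finite set $\mathcal R$, the stream contains a vector $y_i$ whose coordinates are divided among the rounds. Under the reference law $\mathbb P_0$, these vectors are independent and standard Gaussian.

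Arrange the dyadic intervals of rounds in a binary tree. The root has depth $0$, and single rounds have depth $h$. The sibling of an interval $\tau$ is $\bar\tau$. For a symmetric matrix $E$ indexed by the coordinates of $y_i$, let $E_{\tau\bar\tau}$ be the block with rows in $\tau$ and columns in $\bar\tau$.

Split $E=E_0+\dots+E_h$ as follows. For $r<h$, the matrix $E_r$ keeps the entries that join the two children of an interval of depth $r$. The matrix $E_h$ keeps the entries within single rounds. Let $\mathbb P_{i,E}$ be obtained from $\mathbb P_0$ by giving $y_i$ the law $N(0,I+E)$.

**Lemma S:2.2.** *Fix a deterministic $\ell$-pass algorithm that keeps $M$ bits between rounds. There are positive semidefinite matrices $F_{\tau,i}$, one for each non-root interval $\tau$ and each $i\in\mathcal R$, with*

$$\sum_{i\in\mathcal R}\operatorname{tr}F_{\tau,i}\le2\ell M\qquad\text{for every }\tau, \tag{S:2–1}$$

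*and with the following property. Let $E$ satisfy $L\|E_r\|\le1/2$ for all $r$. Let $\Pi_\tau$ be orthogonal projections with $E_{\tau\bar\tau}=\Pi_\tau E_{\tau\bar\tau}\Pi_{\bar\tau}$. Then the laws of the output satisfy*

$$\mathrm{KL}\big(\mathbb P_0^{\rm out}\,\|\,\mathbb P_{i,E}^{\rm out}\big)\le L^2\|E_h\|_F^2+3L^2\sum_{\tau\ne\rm root}\|E_{\tau\bar\tau}\|^2\operatorname{tr}(\Pi_\tau F_{\tau,i}). \tag{S:2–2}$$

The matrices $F_{\tau,i}$ do not depend on $E$. This will let us average over all candidate edges.

*Proof.* **Step 1: boundary states.** For $0\le t\le2^h$, let $V_t$ list the $\ell$ states held after round $t$, one from each pass. For $\tau=(t,t']$, put $\partial\tau=(V_t,V_{t'})$. This variable takes at most $2^{2\ell M}$ values.

For a possible value $v=(v_0,v_2)$, let $\chi_\tau(v)$ indicate that, for every pass $a$, the updates of that pass on $\tau$ lead from $v_0[a]$ to $v_2[a]$. It depends only on the data in $\tau$. If $\tau$ has children $\tau'$ and $\tau''$, then

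$$\chi_\tau(v_0,v_2)=\sum_{v_1}\chi_{\tau'}(v_0,v_1)\,\chi_{\tau''}(v_1,v_2). \tag{S:2–3}$$

Take any set of cut points that includes $0$ and $2^h$. By induction along the run, proposed states at these cuts are the true ones exactly when three conditions hold: the first pass starts in the initial state, each later pass starts where the previous one ended, and $\chi=1$ between consecutive cuts. Summing over the states at cuts other than the endpoints of $\tau$ gives

$$\mathbf 1\{\partial\tau=v\}=\chi_\tau(v)\,o_\tau(v), \tag{S:2–4}$$

where $o_\tau(v)\in\{0,1\}$ depends only on the data outside $\tau$. If the states $v_1$ at the midpoint are also prescribed, $\chi_\tau(v)$ is replaced by the corresponding summand of Eq. (S:2–3).

**Step 2: one noise layer per scale.** Under $\mathbb P_0$, represent every vector as $y_i=L^{-1/2}\sum_{r=0}^hz_i^r$ with independent standard Gaussian layers. Fix $i$ and drop it from the notation. The law $\mathbb P_{i,E}$ arises by taking instead independent layers $z^r\sim N(0,I+LE_r)$, which we call *perturbed*. Put $w^r=L^{-1/2}\sum_{r'<r}z^{r'}$.

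For $\tau$ of depth $r$, define
$$\psi_\tau(v,w)=\mathbb E_0\big[\chi_\tau(v)\mid w^r_\tau=w\big].$$
Define $\varphi_\tau(v,w)$ in the same way, but with the layers $z^r,\dots,z^h$ perturbed. Both definitions average over the other vectors in the stream. Set
$$R_\tau=\mathbb E_0\log\frac{\psi_\tau(\partial\tau,w^r_\tau)}{\varphi_\tau(\partial\tau,w^r_\tau)}.$$
Both functions are at most 1. Also $\mathbb E_0[-\log\psi_\tau]$ is finite, by Eq. (S:2–4) and the boundedness of $x\log(1/x)$ on $[0,1]$. Thus $R_\tau$ is well defined in $(-\infty,\infty]$.

At the root, $R_{\rm root}$ is the relative entropy between the two laws of the boundary states. The output is a function of those states, so $R_{\rm root}$ bounds the left side of Eq. (S:2–2).

**Step 3: leaves.** Let $\tau$ be one round. Condition on $w^h_\tau$ and on the data outside $\tau$. By Eq. (S:2–4), $\psi_\tau o_\tau$ and $\varphi_\tau o_\tau$ are the laws of $\partial\tau$ when $z^h_\tau$ is standard and perturbed, respectively. Data processing gives

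$$R_\tau\le\mathrm{KL}\big(\gamma\,\|\,N(0,I+LE_{\tau\tau})\big)\le L^2\|E_{\tau\tau}\|_F^2 . \tag{S:2–5}$$

The last step uses $\frac12[\log(1+x)-x/(1+x)]\le x^2$ for $|x|\le1/2$.

**Step 4: internal intervals.** Let $\tau$ have depth $r<h$ and children $\tau',\tau''$. Put $A=LE_{\tau'\tau''}$. Condition on $\mathcal F=(\partial\tau',\partial\tau'',w^r_\tau)$, and abbreviate
$$\psi'(z)=\psi_{\tau'}\big(\partial\tau',\,w^r_{\tau'}+z/\sqrt L\big).$$
Define $\psi'',\varphi',\varphi''$ likewise, and put
$$\Psi=\int\psi'\,d\gamma\int\psi''\,d\gamma,\qquad \Phi=\int\varphi'(z')\,\varphi''(z'')\,d\gamma_A(z',z'').$$

Layers deeper than $r$ are independent between the two children, even when perturbed. By Eq. (S:2–3), summing $\Psi$ or $\Phi$ over the midpoint states therefore gives $\psi_\tau$ or $\varphi_\tau$. Under $\mathbb P_0$, the midpoint states have conditional law $\Psi/\psi_\tau$ given $(\partial\tau,w^r_\tau)$. The relative entropy of this law with respect to $\Phi/\varphi_\tau$ is nonnegative, so

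$$R_\tau\le\mathbb E_0\log(\Psi/\Phi). \tag{S:2–6}$$

By Step 1, the conditional law of $(z^r_{\tau'},z^r_{\tau''})$ given $\mathcal F$ under $\mathbb P_0$ is a product $\nu'\otimes\nu''$, where $\nu'\propto\psi'\gamma$ and $\nu''\propto\psi''\gamma$. These measures are smooth, because at least one deeper layer has been averaged out.

Let $\pi$ be their coupling from Lemma S:2.1. The definition of $\nu',\nu''$ and the Gibbs variational inequality give
$$\log\Psi=\int\log\psi'\,d\nu'+\int\log\psi''\,d\nu''-\mathrm{KL}(\nu'\|\gamma)-\mathrm{KL}(\nu''\|\gamma),$$
$$\log\Phi\ge\int\log\varphi'\,d\nu'+\int\log\varphi''\,d\nu''-\mathrm{KL}(\pi\|\gamma_A).$$

Subtract and take expectations. Since $\nu'$ is the true conditional law of $z^r_{\tau'}$,
$$\mathbb E_0\int\log(\psi'/\varphi')\,d\nu'=R_{\tau'},$$
and likewise for $\tau''$. The first-order term of Lemma S:2.1 vanishes by conditional independence:
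$$\mathbb E_0\big[\operatorname{mean}(\nu')^TA\operatorname{mean}(\nu'')\big]=\mathbb E_0\big[(z^r_{\tau'})^TAz^r_{\tau''}\big]=0 .$$

Define $F_{\tau',i}=\mathbb E_0F(\nu')$ and $F_{\tau'',i}=\mathbb E_0F(\nu'')$. These involve only the reference law, so they do not depend on $E$. We have shown that
$$R_\tau\le R_{\tau'}+R_{\tau''}+3\|A\|^2\big[\operatorname{tr}(\Pi_{\tau'}F_{\tau',i})+\operatorname{tr}(\Pi_{\tau''}F_{\tau'',i})\big].$$
Induction from the leaves, starting with Eq. (S:2–5), gives Eq. (S:2–2).

**Step 5: the information budget.** The measure $\nu'$ depends only on $(\partial\tau',w^r_{i,\tau'})$, and $z^r_{i,\tau'}$ is independent of $w^r_{i,\tau'}$. Hence
$$\operatorname{tr}F_{\tau',i}=\mathbb E_0\,\mathrm{KL}(\nu'\|\gamma)=\mathrm{MI}\big(z^r_{i,\tau'};\partial\tau'\mid w^r_{i,\tau'}\big)\le\mathrm{MI}\big((z^r_{i,\tau'},w^r_{i,\tau'});\partial\tau'\big).$$
The pairs on the right are independent across $i$. The sum over $i$ is therefore at most the entropy of $\partial\tau'$, which is at most $2\ell M$. The same argument applies to $\tau''$. $\square$

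### S:2.3 A prior that stays away from zero

Gaussian coefficients would violate (C3), so we need a substitute.

**Lemma S:2.3.** *For each integer $q\ge1$ there is a random variable $U$ with $q^{-1/2}\le|U|\le3\sqrt q$ and the following property. If $\xi,\xi'$ are standard normal, $U,\xi,\xi'$ are independent, and $|t|\le1/2$, then the laws of $tU+\xi$ and $t\xi'+\xi$ are within total variation distance $16^{-q}$.*

*Proof.* Let $U$ follow the Gauss quadrature rule for $N(0,1)$ with $2q$ nodes. The nodes are the zeros of the Hermite polynomial $\mathrm{He}_{2q}$. They are also the eigenvalues of the tridiagonal matrix $Q$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2q-1}$. Hence $|U|\le2\sqrt{2q}\le 3\sqrt q$.

Since $\mathrm{He}_{2q}(x)=\mathrm{He}_{2q}(0)(1-qx^2+\cdots)$, the positive zeros satisfy $\sum x^{-2}=q$. Hence $|U|\ge q^{-1/2}$.

We have $\mathbb EU^r=(Q^r)_{11}$, and the untruncated matrix gives $\mathbb E\xi^r$ in the same way. All entries are nonnegative, so $0\le\mathbb EU^r\le\mathbb E\xi^r\le\sqrt{r!}$. The two moments agree for $r<4q$.

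Relative to $\gamma$, the density of $tU+\xi$ is $\sum_rt^r\,\mathbb EU^r\,\mathrm{He}_r/r!$, and similarly for $t\xi'+\xi$. The squared $L^2(\gamma)$ distance between the two densities is thus
$$\sum_{r\ge4q}\frac{t^{2r}(\mathbb EU^r-\mathbb E\xi^r)^2}{r!}\le\sum_{r\ge4q}4^{-r}=\tfrac43\cdot16^{-2q}.$$
Total variation is at most half the $L^2(\gamma)$ distance. $\square$

## S:3 Proof

**Proof of Theorem 5.1**

*Accuracy of the scores.* Condition on the cells of earlier stages, which fixes the sets $S_i$. Consider one score $Z_{ij|S}$. Let $\mu_j$ be the average of $c_{ij|S}^2$ over the $N$ current cells.

The estimate in Eq. (3.1) is distributed as an average of $m-|S|\ge m/2$ independent products of two centered, jointly Gaussian variables. These variables have covariance $c_{ij|S}$ and variances at most $\kappa$. The estimate therefore has variance at most $v=4\kappa^2/m$.

Each of the $J$ independent averages in Eq. (3.2) has mean $\mu_j$ and variance at most $(2\mu_jv+v^2)/N$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most
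$$2\sqrt{(2\mu_jv+v^2)/N}\le\mu_j/2+6v/\sqrt N\le\mu_j/2+\varepsilon/2 .$$
The median violates this bound with probability at most $e^{-J/8}$, and there are at most $(d+1)p^2$ scores.

*Rounding.* We have $\mathbb E\operatorname{tr}W_{SS}^{-1}\le\kappa|S|/(m-|S|-1)$. By Markov's inequality and a union bound, with probability at least $0.95$ all data entries and all inverses used have size at most $(pKn)^C$. The hypothesis also gives $1/\varepsilon\le Kn$. On this event, rounding to $O(\Lambda)$ bits changes every score by at most $\varepsilon/2$. Thus, with probability at least $0.9$, all computed scores satisfy

$$|Z_{ij|S}-\mu_j|\le\mu_j/2+\varepsilon. \tag{S:3–1}$$

*Each stage finds a neighbor.* In any task, $x_i=\beta^Tx_{-i}+\text{independent noise}$. Here $\beta$ is supported on the neighborhood $\mathcal N(i)$, and its nonzero entries have size at least $\rho/\kappa$.

Let $O$ be the complement of $S\cup\{i\}$, and let $\Gamma=\mathrm{Cov}(x_O\mid x_S)$. The eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$. The vector $(c_{ij|S})_{j\in O}$ equals $\Gamma\beta_O$, so its norm is at most $\kappa\|\beta_O\|$. Since $\beta_O^T\Gamma\beta_O\ge\|\beta_O\|^2/\kappa$, its restriction to $\mathcal N(i)$ has norm at least $\|\beta_O\|/\kappa$.

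Let $\bar B$ be the average of $\|\beta_O\|^2$ over the cells. If $S$ misses a neighbor, then

$$\sum_{j\in O}\mu_j\le\kappa^2\bar B,\qquad \max_{j\in\mathcal N(i)\setminus S}\mu_j\ \ge\ \mu^*:=\frac{\bar B}{d\kappa^2}\ \ge\ 8\varepsilon. \tag{S:3–2}$$

By Eq. (S:3–1), some missing neighbor scores at least $3\mu^*/8$. Any node with such a score has $\mu_j\ge\mu^*/6$, and there are at most $6d\kappa^4\le s$ such nodes. That neighbor is therefore added. After $d$ stages, $\mathcal N(i)\subseteq S_i$.

*Pruning.* Take $S=S_i\setminus\{j\}$. If $j$ is not a neighbor, then $\mu_j=0$ and the score is at most $\varepsilon$. If $j$ is a neighbor, it is the only missing one. Eq. (S:3–2) then gives $\mu_j\ge8\varepsilon$, so the score is at least $3\varepsilon$. $\square$

**Proof of Theorem 5.2**

(a) Use Schedule I with $m=\lfloor n/(2J(d+1))\rfloor$. Each pass follows
$$g=\left\lfloor\frac{cM}{\Lambda^2p\min(n,p)}\right\rfloor\ge1$$
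tasks, so $N=\min(K,\ell g)$. The hypotheses give $m\ge2ds+2$ and $m^2N\rho^4\ge C$, so Theorem 5.1 applies.

If $M\ge C\Lambda^2p^2$, the running sums also fit. Otherwise $\ell=1$ and $n<p$. In that case, store the raw samples of the $N$ tasks and run Algorithm 1 afterwards, one node at a time.

(b) Use Schedule II with $m=\lfloor b/(2J(d+1))\rfloor$ and $N=Kn/b$. Then $m\ge 2ds+2$ and $m^2N\ge cKnb/\Lambda^2$, so Theorem 5.1 applies. $\square$

**Proof of Theorem 5.3**

Constants in this proof are absolute. We may append ignored rounds so that $n/b=2^h$. This at most doubles $n$ and does not increase $K_{\rm eff}$. Note that $L=h+1\le C\Lambda$.

**Step 1: the instances.** Split the variables into predictors $\mathcal P$ and responses $\mathcal R$, each of size at least $\lfloor p/2\rfloor$. Put $q=\lceil\Lambda\rceil$ and $\sigma=\rho\sqrt q$. Eq. (5.1) implies that $\Lambda^2\sigma^2n$ is smaller than any prescribed constant, provided $c$ is small enough.

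Choose $(i,j)$ uniformly from $\mathcal R\times\mathcal P$. Let $\theta_k=\sigma U_k$, where the $U_k$ are independent copies of the variable in Lemma S:2.3. In task $k$, all variables except $x_i$ are independent standard normals, and
$$x_i=\theta_kx_j+\sqrt{1-\sigma^2}\,\xi$$
with fresh standard normal noise $\xi$.

The only edge is $\{i,j\}$, and $|\Omega^{(k)}_{ij}|=|\theta_k|/(1-\sigma^2)\ge\rho$. Since $\sigma$ and $|\theta_k|\le3\sigma\sqrt q$ are small, all eigenvalues lie in $[1/2,2]$. So (C1)–(C3) hold.

It suffices to bound the success probability averaged over this prior. We may therefore fix the estimator's seed.

**Step 2: typical predictors.** Let $n_\tau$ be the number of samples per task in a dyadic interval $\tau$. Let $X_j^{k,\tau}\in\mathbb R^{n_\tau}$ list the values of $x_j$ in task $k$ during $\tau$. Let $\Pi_{\tau,j}$ be the block-diagonal matrix whose $k$-th block projects onto $X_j^{k,\tau}$.

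With probability at least $0.95$, for all $j\in\mathcal P$, all $k$ and all $\tau$,

$$\|X_j^{k,\tau}\|^2\le C\Lambda n_\tau,\qquad \Big\|\sum_{j'\in\mathcal P}\Pi_{\tau,j'}\Big\|\le C\Big(\frac p{n_\tau}+\Lambda\Big). \tag{S:3–3}$$

The first bound follows from a chi-square tail bound. The second follows from (F4), applied in each block to independent projections with mean $I/n_\tau$. Both use a union bound over at most $2pKn$ events.

The law of the predictors does not depend on $(i,j)$. From now on, fix predictor values that satisfy Eq. (S:3–3), and regard them as part of the update maps.

**Step 3: Gaussian coefficients.** Write $X_j^k$ for the full column of task $k$. Only the component of the response column along $X_j^k$ depends on $\theta_k$. After rescaling, this component is $tU_k+\xi$, where
$$t=\sigma\|X_j^k\|/\sqrt{1-\sigma^2}\le1/2 .$$
By Lemma S:2.3, replacing every $\theta_k$ by an independent $N(0,\sigma^2)$ variable changes the law of the data by at most $K16^{-q}\le0.05$ in total variation.

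After this replacement, the responses have law $\mathbb P_{i,E^j}$, where
$$E^j=\sigma^2\bigoplus_{k=1}^K\big(X_j^k(X_j^k)^T-I\big).$$
Eq. (S:3–3) gives
$$\|E^j_{\tau\bar\tau}\|\le C\Lambda\sigma^2n_\tau,\qquad \|E^j_h\|_F^2\le C\Lambda^2\sigma^4Knb,\qquad \|E^j\|_F^2\le C\Lambda^2\sigma^4Kn^2 .$$
It also shows that $\|E^j\|$ and all $\|E^j_r\|$ are at most $C\Lambda\sigma^2n\le1/(2L)$. Finally, $E^j_{\tau\bar\tau}=\Pi_{\tau,j}E^j_{\tau\bar\tau}\Pi_{\bar\tau,j}$. Thus Lemma S:2.2 applies.

**Step 4: averaging over the edge.** Let $\Delta$ be the average of $\mathrm{KL}(\mathbb P_0^{\rm out}\|\mathbb P^{\rm out}_{i,E^j})$ over $(i,j)\in\mathcal R\times\mathcal P$. By Eqs. (S:2–1) and (S:3–3),
$$\sum_{i,j}\operatorname{tr}(\Pi_{\tau,j}F_{\tau,i})\le\Big\|\sum_j\Pi_{\tau,j}\Big\|\sum_i\operatorname{tr}F_{\tau,i}\le C\ell M\Big(\frac p{n_\tau}+\Lambda\Big).$$
Over the tree, $\sum_\tau n_\tau\le Ln$ and $\sum_\tau n_\tau^2\le2n^2$. Eq. (S:2–2) therefore yields
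$$\Delta\le C\Lambda^4\sigma^4Knb+C\Lambda^5\sigma^4\,\frac{n(n+p)\,\ell M}{p^2}.$$

Data processing on the whole stream, as in Eq. (S:2–5), also gives $\Delta\le C\Lambda^2\sigma^4Kn^2$. Since
$$\frac{n(n+p)}{p^2}\le\frac{2n^2}{p\min(n,p)}\qquad\text{and}\qquad\sigma^4\le C\Lambda^2\rho^4,$$
the two bounds combine to
$$\Delta\le C\Lambda^7n^2\rho^4K_{\rm eff}\le0.02$$
for small enough $c$.

The law $\mathbb P_0^{\rm out}$ does not depend on $(i,j)$. Under it, the output equals the chosen edge with average probability at most $1/(|\mathcal R||\mathcal P|)\le1/4$. By Pinsker's inequality and Jensen's inequality, the average success probability under $\mathbb P_{i,E^j}$ is at most $1/4+\sqrt{\Delta/2}\le0.35$. Adding the losses from Steps 2 and 3 gives at most $0.45$. $\square$

**Proof of Corollary 5.4**

In both cases $K_{\rm eff}\ge1$, so Theorem 5.3 gives the negative statement. For the positive statement, put $K'=\min\{K,\ell M/(p\min(n,p))\}$. Then $K'\ge1$ and $K_{\rm eff}\le K'+Kb/n$.

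If $Kb/n\le K'$, apply Theorem 5.2(a). Otherwise $Kb>n$, so case (i) holds with $b\ge C\Lambda$, and Theorem 5.2(b) applies. $\square$

**Proof of Corollary 5.5**

Here $n^2\rho^4=A^2/K$. By Theorem 5.3, recovery with $b=1$ requires
$$1+\frac Kn+\frac{\ell M}{p\min(n,p)}\ge\frac{cK}{A^2\Lambda^7}.$$
The first two terms total at most half of the right side, which proves Eq. (5.2). The converse statements follow from the two parts of Theorem 5.2. $\square$

**Proof of Corollary 5.6**

The assumptions give $1\le n_0\le\rho^{-2}$. Also
$$\frac{n^2\rho^4\ell M}{p\min(n,p)}=\max\left\{\frac{n^2\rho^4\ell M}{p^2},\ \frac{n\rho^4\ell M}{p}\right\}.$$
Let $A$ be a sufficiently large constant times a sufficiently large power of $\log(pK/\rho)$. For $n=\lceil An_0\rceil$, Theorem 5.2(a) applies.

For $n\le n_0/A$, we have $Kn\rho^4\le n\rho^2\le1/A$. Together with the displayed identity, this gives $n^2\rho^4(1+K_{\rm eff})\le3/A$, so Theorem 5.3 applies. $\square$

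**Proof of Corollary 5.7**

Cut the randomly labeled stream into $n$ blocks of $K$ positions. With probability at least $0.99$, no task occurs more than $b=\lceil C\Lambda\rceil$ times in any block.

Given an estimator for this stream, draw the labels from the seed and simulate each block from one round with bursts of length $b$. The simulation keeps $M$ bits between rounds, uses $nb$ samples per task, and succeeds with probability greater than $1/2$. Theorem 5.3, with $n$ replaced by $nb$, gives the claim. $\square$
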